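# A TWO-THIRDS LAW FOR LEARNING STABILIZER CONSTRAINTS WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random product-Pauli settings can take exponentially long to expose the last relation of a stabilizer state. We ask how many relations they must expose before they stall, and show that the answer is two thirds. For every $n$-qubit stabilizer state, at most $(2+o(1))n$ random settings reach rank $2n/3$ in expectation. Guaranteeing any larger fraction without feedback takes exponentially many settings. More generally, we characterize the nonadaptive cost of learning all but $d$ relations, for every $n$ and $d$, up to an absolute constant. It is $\sum_{k>d}1/\varepsilon(n,k)$, where $\varepsilon(n,k)$ is the failure probability of the best binary linear $[n,k]$ code when each bit is erased with probability $2/3$. Uniform random settings attain this cost at all ranks at once. The same constant governs arbitrary pure states: a state that looks pure under random Pauli readout has at most $(1/3+o(1))n$ bits of entropy. This bound is sharp, and allowing arbitrary single-qubit bases changes $1/3$ to exactly $1-1/(2\ln 2)$.

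## 1 INTRODUCTION

Randomized local measurements allow an experiment to fix its settings before seeing any data (Huang et al., 2020). Anonymous (2027) studies this interface for learning Pauli relations, measures progress by verified rank, and shows that feedback can beat uniform Random exponentially. In both examples of that separation, Random quickly finds $n-1$ relations and misses only the last. This suggests a question: *how much of an unknown relation system can stay hidden from a learner that never uses feedback?*

**Why weight does not decide the question.** A weight-$w$ relation is exposed with probability $3^{-w}$. This gives guarantees for sparse generators (Leitch et al., 2026). It gives no useful guarantee when every relation has linear weight, although such a target may still be easy because it has exponentially many relations to expose.

**Hiding as erasure correction.** Consider a superposition of the words of a binary linear code. A random setting reads about one third of the qubits in the $Z$ basis. If those bits identify the codeword, the other qubits show no interference, and every relation describing the phases stays hidden. A good erasure code therefore hides almost $n/3$ relations. We prove that no stabilizer state does better than such codes, up to a constant factor in the number of settings.

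**Contributions.** **(1) A universal exposure bound.** At every verified span of every target, the probability of progress is bounded below in terms of classical erasure failure. **(2) The cost of every rank.** A matching lower bound holds for all nonadaptive designs and arbitrary post-processing. It yields the two-thirds threshold, its window, and explicit exponents beyond it. **(3) Arbitrary pure targets.** An entropy inequality extends the threshold beyond stabilizer states and gives the sharp constant for non-Pauli axes.

## 2 Problem Formulation: Partial Recovery without Feedback

We use the notation of Anonymous (2027). Paulis modulo phase are vectors $(x,z)\in\mathbb F_2^{2n}$. The exact Pauli relations of a state form an isotropic space $S$ of rank $n-t$, and pure stabilizer states have $t=0$. A setting $s\in\{X,Y,Z\}^n$ exposes $S\cap M_s$, where $M_s$ is spanned by its single-site axes.

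For a verified span $G\subseteq S$, the *deficit* is $\ell=\dim S/G$. The gain $\Delta_G(s)$ is positive exactly when $S\cap M_s\not\subseteq G$. The policy Random draws independent uniform settings. We assume noiseless complete extraction, so all exposed relations enter $G$.

**What must a nonadaptive learner do?** It draws a list of $Q$ settings from any joint distribution and receives their exact outcome distributions. For $0\le d<n$, let $N(n,d)$ be the least $Q$ for which some such learner outputs $n-d$ independent relations of every pure stabilizer target with probability at least $2/3$. The learner need not report signs, and it may infer relations that were never exposed.

**What is the classical benchmark?** Let $J\subseteq[n]$ contain each site independently with probability $2/3$. For a linear code $C\subseteq\mathbb F_2^n$, let $C_J$ be the subcode supported in $J$. Erasing $J$ leaves the codeword ambiguous exactly when $C_J\ne0$. Define

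$$\varepsilon(n,k)=\min_{\dim C=k}\Pr(C_J\ne0),\qquad \Sigma(n,d)=\sum_{k=d+1}^n\frac1{\varepsilon(n,k)}. \tag{1}$$

Passing to subcodes shows that $\varepsilon$ is nondecreasing in $k$. Padding with zeros shows that it is nonincreasing in $n$.

## 3 Theory: How Far Can Random Get?

### 3.1 One setting: exposure dominates erasure failure

**Theorem 1 (Universal exposure bound).** *Let $S$ be isotropic of rank $n-t$, and let $G\subseteq S$ have deficit $\ell\ge1$. A uniform setting satisfies*

$$\Pr(\Delta_G(s)>0)\ \ge\ 3^{-t-1}\,\varepsilon(n,\ell).$$

The proof reveals the axes in an order determined by $G$. A site where $G$ uses all three letters can be removed without changing the deficit. When no such site remains, $G$ is a system of classical parity checks, and each further axis punctures or shortens a classical code (Appendix A).

**Corollary 1 (Two thirds are always accessible).** *For every pure stabilizer target, Random reaches rank at least $2n/3$ within $(2+o(1))n$ settings in expectation. For any state whose relation space has rank $n-t$, it reaches deficit at most $n/3$ within $(2+o(1))3^tn$ settings in expectation.*

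The outcomes of a stabilizer state are uniform on an affine space, which $2n+1$ copies span except with probability at most $2^{-n}$. The first statement therefore needs only $O(n^2)$ copies and binary elimination.

### 3.2 Many settings: Random is minimax optimal at every rank

**Theorem 2 (Setting complexity of partial recovery).** *There is an absolute constant $c>0$ such that, for all $0\le d<n$,*

$$c\,\Sigma(n,d)\ \le\ N(n,d)\ \le\ 9\,\Sigma(n,d).$$

*Random attains the upper bound.*

The hard targets are superpositions over an optimal erasure code, with random quadratic phases and random local axes (Appendices B and C).

**Corollary 2 (Explicit regimes).** *The estimates in Table 1 hold. In particular, $N(n,d)$ is polynomial in $n$ if and only if $d\ge n/3-O(\sqrt{n\log n})$.*

Table 1: **Worst-case cost of learning all but $d$ relations without feedback.** KL is binary relative entropy in nats.

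| Relations left unknown | $N(n,d)$ |
|---|---|
| $n/3\le d<n$ | $\Theta(n-d)$ |
| $n/5\le d\le n/3$ | $\exp\big(n\,\mathrm{KL}(d/n\,\Vert\,1/3)+O(\log n)\big)$ |
| $d\to\infty$, $d=o(n)$ | $(3/2)^{n/2+o(n)}$ |
| $d$ fixed | $\Theta_d\big((3/2)^{n2^d/(2^{d+1}-1)}\big)$ |

**Interpretation.** The GHZ bottleneck is the repetition-code endpoint $d=0$. Giving up one relation lowers the worst-case cost from order $(3/2)^n$ to order $(3/2)^{2n/3}$, and giving up two lowers it to order $(3/2)^{4n/7}$. Giving up $o(n)$ relations can at best halve the exponent.

## 4 Beyond Stabilizer Targets: Where Does the Constant Come From?

A verified span of rank $2n/3$ confines the state to a subspace of dimension $2^{n/3}$. A general pure state may have no Pauli relations, but we can still ask how much entropy is compatible with its measurement statistics.

A *design* $\mu$ is a distribution on product bases. Let $P_\sigma^\mu$ be the joint law of basis and outcome on a state $\sigma$. We consider two families of bases, with constants

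$$\chi=\tfrac13\quad\text{(Pauli axes)},\qquad \chi=1-\tfrac1{2\ln2}=0.2786\ldots\quad\text{(arbitrary axes)}.$$

In each family, $\mu_0$ draws the axes independently and uniformly. Write $H$ for von Neumann entropy and $h$ for binary entropy, both in bits.

**Theorem 3 (Entropy of states that look pure).** *For either family:*

*(a) If $\psi$ is pure and $d_{\rm TV}(P_\sigma^{\mu_0},P_\psi^{\mu_0})\le\eta\le1/6$, then $H(\sigma)\le(\chi+h(3\eta))\,n$.*

*(b) For each $0<\alpha<\chi$ there is $c>0$ such that, for all large $n$ and every design $\mu$ in the family, some pure $\psi$ and some $\sigma$ satisfy $H(\sigma)\ge\alpha n$ and $d_{\rm TV}(P_\sigma^\mu,P_\psi^\mu)\le e^{-cn}$.*

Part (b) covers any nonadaptive experiment on $Q$ copies. Taking $\mu$ to be the average law of its bases bounds its distinguishing advantage by $Qe^{-cn}$. Appendix D proves both parts.

## 5 Discussion

**Learning takeaway.** A random Pauli setting can read one third of a classical bit per qubit, and this is exactly the rate at which a target can hide relations from it. Feedback is never needed for the first two thirds of the rank. On some targets it is needed for almost all of the last third.

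The results are worst-case, and Theorems 1 and 2 assume noiseless readout. For $d=\delta n$ with $0<\delta<1/5$, Theorem 2 identifies the learning exponent with the optimal erasure exponent of binary linear codes below the critical rate. We do not evaluate that exponent, which to our knowledge is unknown in general.

## GUIDE TO THE SUPPLEMENTARY MATERIAL

| Question | Location |
|---|---|
| Why must Random make progress? | Appendix A: Theorem 1 |
| Why can no other list do better? | Appendix B: the hard ensemble |
| Why do the bounds match? | Appendix C: Theorem 2 and both corollaries |
| What holds for arbitrary pure states? | Appendix D: Theorem 3 |
| What was known? | Appendix E: earlier work |

## A From Verified Spans to Classical Codes

### A.1 Removing one site

For an isotropic space $W$, a site $i$ and an axis $a$, define

$$W^a=\{w_{-i}:\ w\in W,\ w_i\in\{I,a\}\},$$

where $w_{-i}$ omits site $i$. This is an isotropic space on $n-1$ sites. Write $a_i$ for the single-site Pauli with letter $a$ at $i$.

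**Lemma 1.** *If $a_i\in W$, or if some element of $W$ anticommutes with $a_i$, then $\dim W^a=\dim W-1$. Otherwise $\dim W^a=\dim W$. Moreover, if $s_i=a$ and $s_{-i}$ has positive gain for $G^a\subseteq S^a$, then $s$ has positive gain for $G\subseteq S$.*

*Proof.* Imposing $w_i\in\{I,a\}$ loses one dimension exactly when some element anticommutes with $a_i$. Deleting the site then loses one exactly when $a_i\in W$. Isotropy prevents both from happening.

An element of $(S^a\cap M_{s_{-i}})\setminus G^a$ lifts to an element of $S\cap M_s$. The lift is not in $G$, since its image is not in $G^a$. □

In particular, the number of sites minus $\dim S$ never increases when a site is removed.

### A.2 Proof of Theorem 1

Fix $t$ and consider all pairs $G\subseteq S$ with $n-\dim S\le t$. Let $\gamma(G,S)$ be the probability of positive gain. Each step below is an induction on $n$ using Lemma 1.

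*Step 1: an empty verified span.* We claim that $\gamma(0,S)\ge3^{-t-1}$ whenever $S\ne0$. If $n\le t+1$, any nonzero element of $S$ is exposed with at least this probability. If $n\ge t+2$, then $\dim S\ge2$. Hence $S^a\ne0$ for all three axes at the first site, and induction applies.

*Step 2: a classical verified span.* Suppose every element of $G$ has $x$-part zero. Let

$$C=\{x:(x,z)\in S\text{ for some }z\},\qquad J=\{i:s_i\ne Z\}.$$

Let $\mathcal E$ be the event that the projection of $C$ onto the coordinates outside $J$ has dimension less than $\ell$. We claim

$$\gamma(G,S)\ge3^{-t-1}\Pr(\mathcal E). \tag{A.1}$$

This is trivial if $\ell=0$, and otherwise follows from Step 1 if $G=0$. In the remaining case choose $g\in G$ and a site $i$ with $g_i=Z$, and condition on $s_i=a$.

- **$a\in\{X,Y\}$.** Both spaces contain $g$, so both lose one dimension and $\ell$ is unchanged. Adding $g$ if necessary moves the $i$th letter of any element of $S$ into $\{I,a\}$ without changing its $x$-part. The new code is therefore $C$ with coordinate $i$ deleted. Since $i\in J$, the projected dimension is unchanged.
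- **$a=Z$, and some word of $C$ is nonzero at $i$.** Then $Z_i\notin S$. The space $S$ loses one dimension and $G$ loses none, so $\ell$ falls by one. The new code consists of the words of $C$ vanishing at $i$, with that coordinate deleted. The projected dimension also falls by one.
- **$a=Z$, and $C$ vanishes at $i$.** If $Z_i\in S\setminus G$, the gain is certainly positive. Otherwise $Z_i$ belongs to both spaces or to neither. Then $\ell$ and the projected dimension are both unchanged.

Except where gain is certain, the conditioned event $\mathcal E$ is exactly the corresponding event for $(G^a,S^a)$. The space $G^a$ again has $x$-part zero. Induction and averaging over $a$ prove (A.1).

Since $G$ lies in the kernel of $(x,z)\mapsto x$, we have $\dim C\le\ell$. If $\dim C<\ell$, then $\mathcal E$ is certain. If $\dim C=\ell$, then $\mathcal E=\{C_J\ne0\}$. For $\ell\ge1$, both cases give $\Pr(\mathcal E)\ge\varepsilon(n,\ell)$.

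*Step 3: an arbitrary verified span.* Suppose $G$ uses two different nonidentity letters at some site. Every axis there anticommutes with an element of $G$, so $G$ and $S$ each lose one dimension. The deficit is unchanged, and induction gives

$$\gamma(G,S)\ge3^{-t-1}\varepsilon(n-1,\ell)\ge3^{-t-1}\varepsilon(n,\ell).$$

If there is no such site, relabel the axes at each site so that $G$ uses only $Z$. This preserves commutation and the uniform law of $s$, so Step 2 applies. □

### A.3 Accumulating the gain

Let $T_d$ be the number of settings Random uses to reach deficit at most $d$. The deficit never increases. By Theorem 1, the expected time spent at deficit $k$ is at most $3^{t+1}/\varepsilon(n,k)$. Therefore

$$\mathbb ET_d\le3^{t+1}\,\Sigma(n,d). \tag{A.2}$$

## B A Hard Ensemble for Every Nonadaptive Design

**Proposition 1.** *There is an absolute $c>0$ such that $N(n,d)\ge c\,(k-d)/\varepsilon(n,k)$ whenever $d<k\le n$.*

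*Proof.* Put $m=k-d$ and $\varepsilon=\varepsilon(n,k)$, and let $C$ attain the minimum in (1).

*Step 1: the targets.* For a symmetric bilinear form $b$ on $C$, define

$$S_b=\{(x,z):\ x\in C,\ \ z\cdot x'=b(x,x')\text{ for all }x'\in C\}.$$

This space has dimension $k+(n-k)=n$, and it is isotropic because $b$ is symmetric. Draw $b$ and the stabilizer signs uniformly. Then permute the three axes independently and uniformly at each site, using single-qubit Cliffords.

Reveal the permutations to the learner after it has chosen its list. In the frame of $S_b$, each listed setting is uniform, and the list is independent of $b$ and the signs.

Let $J_j$ be the non-$Z$ sites of setting $j$, and put $C_j=C_{J_j}$. Let $F$ count the indices with $C_j\ne0$. Then $\mathbb EF=Q\varepsilon$.

*Step 2: what the data reveal.* Let $Y_j$ be the $Y$ sites of setting $j$. A vector $(x,z)$ is measurable in that setting exactly when $x$ is supported in $J_j$, $z_i=x_i$ on $Y_j$, and $z_i=0$ on $J_j\setminus Y_j$. The remaining coordinates of $z$ are free, and they generate all functionals on $C$ that vanish on $C_j$. The $x$-parts of the exposed relations therefore form the space

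$$R_j(b)=\Big\{x\in C_j:\ b(x,x')=\sum_{i\in Y_j}x_ix_i'\ \text{ for all }x'\in C_j\Big\}.$$

Put $R(b)=\sum_jR_j(b)$, and call $\tau(b)=(R(b),\,b|_{R(b)\times C})$ the *record*. It determines all elements of $S_b$ with $x$-part in $R(b)$, and hence every exposed subspace.

An outcome distribution is determined by the exposed subspace and its signs. The signs on the span of all exposed subspaces are a uniform consistent assignment. Thus, given the list and the record, the data are independent of $b$. By averaging, it suffices to bound learners whose output is a deterministic function of the record for each fixed list.

*Step 3: the cost of guessing.* The elements of $S_b$ with $x$-part zero form a space of dimension $n-k$. A correct output therefore has $x$-parts spanning a space $U$ of dimension at least $m$, and it prescribes $b$ on $U\times C$.

Fix a subspace $R\subseteq C$ and put $u=\dim(U+R)/R$. Conditional on $b|_{R\times C}$, any fixed prescription on $U\times C$ is correct with probability at most

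$$2^{-u(u+1)/2}. \tag{B.1}$$

Indeed, the values of $b$ on unordered pairs of $u$ new basis vectors, including the diagonal pairs, are independent fair bits.

If $F=0$, the record is trivial and the success probability is at most $1/2$. The overall success probability is therefore at most $1/2+Q\varepsilon$, which forces $Q\ge1/(6\varepsilon)$. This proves the proposition for bounded $m$.

*Step 4: large $m$.* Suppose $Q\varepsilon\le m/100$. For $x\ne0$ the functional $b(x,\cdot)$ is uniform, so each nonzero $x\in C_j$ lies in $R_j(b)$ with probability $1/|C_j|$. Given the list, $\mathbb E\dim R_j\le\mathbb E(|R_j|-1)\le1$, and $R_j=0$ when $C_j=0$. Hence $\mathbb E\dim R(b)\le\mathbb EF$. By Markov's inequality, with probability at least $0.96$,

$$F\le m\quad\text{and}\quad\dim R(b)\le m/3.$$

A record also tells the learner which relations were *not* exposed. We account for this by counting records. Fix a list with $F\le m$. Say that $b$ *agrees* with a record $(R,\beta)$ if $b|_{R\times C}=\beta$.

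If $b$ agrees with $\tau(b')$, then $R_j(b')\subseteq R_j(b)$ for every $j$. So $R(b')$ has a basis drawn from $\bigcup_jR_j(b)$, and this basis together with $b$ determines $\tau(b')$. The number of attainable records of dimension $r$ agreeing with $b$ is thus at most the number of linearly independent sequences $x_1,\dots,x_r$ in $\bigcup_jR_j(b)$.

Membership of $x$ in $R_j(b)$ depends only on $b(x,\cdot)$. Condition on $b(x_1,\cdot),\dots,b(x_{i-1},\cdot)$, and take $x\in C_j$ outside the span of these vectors. The functional $b(x,\cdot)$ is uniform subject to $i-1$ linear conditions, so $x\in R_j(b)$ with probability at most $2^{i-1}/|C_j|$. Summing over $x$ and $j$ gives at most $m2^{i-1}$. Consequently

$$\sum_{\tau\text{ attainable, of dimension }r}\Pr(b\text{ agrees with }\tau)\le m^r2^{r(r-1)/2}.$$

To succeed with record $\tau$, the form $b$ must agree with $\tau$ and satisfy the output assigned to $\tau$. For $r\le m/3$, bound (B.1) applies with $u\ge2m/3$. Hence

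$$\Pr(\text{success},\ \dim R(b)\le m/3)\le\sum_{r\le m/3}m^r\,2^{r^2/2-2m^2/9}\le2^{-m^2/6+O(m\log m)}.$$

This is below $1/2$ once $m$ exceeds an absolute constant. The total success probability is then below $0.54$, so a successful learner needs $Q>m/(100\varepsilon)$. □

## C Erasure Estimates and the Matching Bound

### C.1 Standard estimates

Let $B=n-|J|\sim\mathrm{Bin}(n,1/3)$, and write

$$p_u=\Pr(B=u),\qquad\Phi(k)=\Pr(B<k),\qquad\theta_u=\frac{p_{u+1}}{p_u}=\frac{n-u}{2u+2}.$$

The classical bounds (Elias, 1955) are

$$\Phi(k)\le\varepsilon(n,k)\le\mathbb E\min\{1,2^{k-B}\}\le2^k(5/6)^n. \tag{C.1}$$

The first holds because fewer than $k$ bits cannot determine a codeword. For the second, $B$ columns of a uniform $k\times n$ matrix fail to have rank $k$ with probability at most $2^{k-B}$. Rank-deficient matrices always fail, so some full-rank matrix does at least as well as the average. The third uses $\mathbb E2^{-B}=(5/6)^n$.

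If $k\ge n/4$, then $\theta_{k-1}\le2$, and $\theta_u\le3/2$ for $u\ge k$. Thus $\sum_{u\ge k}p_u2^{k-u}\le4p_k\le8\Phi(k)$, giving

$$\Phi(k)\le\varepsilon(n,k)\le9\,\Phi(k)\qquad(k\ge n/4). \tag{C.2}$$

### C.2 One code accounts for the whole sum

**Lemma 2.** *Put $a_k=1/\varepsilon(n,k)$ and $M=\max_{k>d}(k-d)a_k$. Then $\Sigma(n,d)=O(M)$, with an absolute constant.*

*Proof.* Since $\Sigma(n,d)\le na_{d+1}\le nM$, we may assume that $n$ is large. Split the indices $k>d$ into three ranges.

*Low rates: $k\le n/4$.* Since $2^{1/4}\cdot5/6<1$, (C.1) gives $\varepsilon(n,k)\le e^{-c_0n}$ for an absolute $c_0>0$. Let $C$ be optimal, and let $f(q)$ be its failure probability at erasure probability $q$.

We use two facts about a nontrivial increasing event of finitely many independent Bernoulli($q$) bits, with probability $f(q)$. The ratio $\ln f(q)/\ln q$ is nonincreasing in $q$, and $qf'(q)$ is the expected number of pivotal bits equal to one (Grimmett, 1999, Theorems 2.38 and 2.25). An erased site can be pivotal only when $\dim C_J=1$. At $q=2/3$, these facts give

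$$n\Pr(\dim C_J=1)\ \ge\ qf'(q)\ \ge\ f(q)\frac{\ln f(q)}{\ln q}\ \ge\ c_0n\,\varepsilon(n,k).$$

A random hyperplane of $C$ omits a given nonzero word with probability at least $1/2$. For $k\ge2$, it follows that $\varepsilon(n,k-1)\le(1-c_0/2)\,\varepsilon(n,k)$. The terms $a_k$ in this range therefore decrease geometrically, and their sum is $O(a_{d+1})=O(M)$.

*Near capacity: $n/4<k\le n/3$.* Let $k_0$ be the first index above $d$ in this range, and put $x=n/3-k_0<n/12$. If $x<1$, there is only one term. Otherwise put $w=\lfloor\min(x,n/x)\rfloor\ge1$.

Since $\theta_u$ decreases in $u$, throughout this range

$$\frac{\Phi(k+1)}{\Phi(k)}\ge\theta_{k-1}\ge1+\frac{9(n/3-k)}{2n}\ge e^{2(n/3-k)/n}.$$

Hence $\Phi(k_0+i)\ge e^{ix/n}\Phi(k_0)$ for $0\le i\le x$. By (C.2), the range contributes at most $(w+2)/\Phi(k_0)$.

For $u\ge k_0-w\ge n/3-2x\ge n/6$, we have $\theta_u\le1+18x/n$. Since $wx\le n$, this gives $p_{u+w}\le e^{18}p_u$ for $k_0-w\le u<k_0$. Summing yields $\Phi(k_0+w)\le(1+e^{18})\Phi(k_0)$. By (C.2),

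$$M\ge(w+1)\,a_{k_0+w}\ge\frac{w+1}{9(1+e^{18})\,\Phi(k_0)},$$

so this range also contributes $O(M)$.

*Above capacity: $k>n/3$.* Here $\varepsilon(n,k)\ge\Pr(B\le n/3)$, which is bounded below by the central limit theorem. The contribution is $O(n-d)$, while $M\ge(n-d)a_n\ge n-d$. □

*Proof of Theorem 2.* Proposition 1 and Lemma 2 give the lower bound. Equation (A.2) with $t=0$ and Markov's inequality give the upper bound. □

### C.3 Evaluating the regimes

*Proof of Corollary 1.* By (C.1), the terms $a_k$ are bounded for $k>n/3$ and are uniformly $1+o(1)$ for $k\ge n/3+n^{2/3}$. Hence $\Sigma(n,\lfloor n/3\rfloor)=(2/3+o(1))n$. Apply (A.2). □

*Proof of Corollary 2.* The first row follows from $a_k=\Theta(1)$ for $k>n/3$. For the other rows we use

$$a_{d+1}\le\Sigma(n,d)\le a_{d+1}+na_{d+2}\le(n+1)a_{d+1}.$$

If $n/5\le d\le n/3$, then $\theta_u\le2$ for $u\ge d$. So (C.1) gives $p_d\le\varepsilon(n,d+1)\le\Phi(d+1)+2np_d$. The second row follows from the binomial estimates

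$$\frac{e^{-n\mathrm{KL}(d/n\Vert1/3)}}{n+1}\le p_d\le\Phi(d+1)\le e^{-n\mathrm{KL}(d/n\Vert1/3)}.$$

Since $\mathrm{KL}(1/3-y\,\Vert\,1/3)=\Theta(y^2)$ and $N$ is nonincreasing in $d$, the polynomial threshold follows as well.

For the last two rows we use standard distance bounds (MacWilliams & Sloane, 1977). A $k$-dimensional code of minimum distance $w$ fails with probability between $(2/3)^w$ and $2^k(2/3)^w$. Averaging the nonzero weights gives the Plotkin bound $w\le n2^{k-1}/(2^k-1)$.

For fixed $k$, repeated simplex codes attain this bound up to $O_k(1)$. The resulting exponent strictly decreases in $k$, so $a_{d+1}$ dominates the sum, which proves the fourth row. For $k\to\infty$ with $k=o(n)$, the Gilbert–Varshamov bound gives linear codes of distance $(1/2-o(1))n$. This matches the Plotkin bound and proves the third row. □

## D Entropy under Nonadaptive Readout

### D.1 Proof of Theorem 3(a)

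*One qubit.* For any qubit state, the outcome entropy averaged over a uniform axis is at least $1-\chi$. For Pauli axes and Bloch vector $r$, the inequality $h(p)\ge4p(1-p)$ bounds the average below by $\frac13\sum_a(1-r_a^2)\ge\frac23$. For arbitrary axes, concavity reduces the claim to pure states. Their outcome probability is uniform on $[0,1]$, and $\int_0^1h=1/(2\ln2)$.

*Dephasing one site at a time.* Fix the axes $s$, and let $\mathcal D_i$ dephase qubit $i$ along $s_i$. Put $\sigma^{(i)}=\mathcal D_i\cdots\mathcal D_1\sigma$ and $\omega_i=(\prod_{j\ne i}\mathcal D_j)\sigma$. Monotonicity of quantum relative entropy under $\mathcal D_{i+1}\cdots\mathcal D_n$ gives

$$H(\sigma^{(i)})-H(\sigma^{(i-1)})=D(\sigma^{(i-1)}\Vert\mathcal D_i\sigma^{(i-1)})\ge D(\omega_i\Vert\mathcal D_i\omega_i).$$

Let $y$ record the axes and outcomes at all sites other than $i$, and let $\sigma_y$ be the conditional state of qubit $i$. Averaged over $s$, the right side equals $\mathbb E[H(\mathcal D_i\sigma_y)-H(\sigma_y)]$. Since $s_i$ is independent of $y$, this is at least $1-\chi-\mathbb EH(\sigma_y)$.

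*The conditional states are nearly pure.* The corresponding conditional state $\psi_y$ of $\psi$ is pure. Choose it arbitrarily when the outcomes in $y$ are impossible under $\psi$. Let $e$ be the basis vector observed at site $i$, and put

$$\xi=3|\langle e|\psi_y\rangle|^2-1\in[-1,2].$$

In both families, $\mathbb E_\sigma[\,|e\rangle\langle e|\mid y\,]=(\sigma_y+I)/3$. Hence $\mathbb E_\sigma[\xi\mid y]=\langle\psi_y|\sigma_y|\psi_y\rangle$, and likewise $\mathbb E_\psi\xi=1$. The total variation hypothesis gives $\mathbb E_\sigma\xi\ge1-3\eta$.

Now $H(\sigma_y)\le h(\langle\psi_y|\sigma_y|\psi_y\rangle)$. Concavity of $h$ and $3\eta\le1/2$ therefore give $\mathbb EH(\sigma_y)\le h(3\eta)$. Summing over $i$ and using $H(\sigma^{(n)})\le n$, we obtain

$$n-H(\sigma)\ge n\,(1-\chi-h(3\eta)).\qquad\square$$

### D.2 Proof of Theorem 3(b)

*A code that the design can read.* Fix $\alpha<\beta<\gamma<\chi$ and put $K=\lceil2^{\beta n}\rceil$. Draw product states $\phi_1,\dots,\phi_K$ with all factors independent. The factors are uniform Pauli eigenstates in the Pauli family and Haar-random states otherwise.

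Choose $j$ uniformly, measure $\phi_j$ according to $\mu$, and let $e$ be the observed product vector. For every basis in the family, the score $\log_2(2^n|\langle e|\phi_j\rangle|^2)$ is a sum of $n$ independent copies of one variable. For Pauli axes this variable is Bernoulli($1/3$). For arbitrary axes it is $1+\log_2u$, where $u$ has density $2u$ on $[0,1]$. In both cases it has mean $\chi$ and a finite moment generating function near zero.

The true score therefore exceeds $\gamma n$ except with exponentially small probability. For $l\ne j$, we have $\mathbb E\,2^n|\langle e|\phi_l\rangle|^2=1$. By Markov's inequality, some other score exceeds $\gamma n$ with probability at most $K2^{-\gamma n}$.

Thus we can fix a codebook whose maximum-likelihood decoding error is $\delta\le e^{-c'n}$, with $c'>0$ independent of $\mu$. Put $\sigma=K^{-1}\sum_j|\phi_j\rangle\langle\phi_j|$. The Holevo and Fano inequalities give $H(\sigma)\ge(1-\delta)\log_2K-1\ge\alpha n$ for large $n$.

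*Decoding removes interference.* Let $v=K^{-1/2}\sum_j\zeta_j\phi_j$, with independent uniform complex phases $\zeta_j$. For a basis vector $e$, put

$$w_j=|\langle e|\phi_j\rangle|^2/K,\qquad w=\sum_jw_j=\langle e|\sigma|e\rangle,\qquad w'=w-\max_jw_j.$$

Then $\mathbb E_\mu\sum_ew=1$ and $\mathbb E_\mu\sum_ew'=\delta$. Over the phases, $|\langle e|v\rangle|^2$ has mean $w$ and variance $w^2-\sum_jw_j^2\le2ww'$. By Cauchy–Schwarz, some choice of phases satisfies

$$\mathbb E_\mu\sum_e\big|\,|\langle e|v\rangle|^2-w\,\big|\le\sqrt{2\delta}.$$

In particular $|\,\Vert v\Vert^2-1|\le\sqrt{2\delta}$. Replacing $v$ by $\psi=v/\Vert v\Vert$ adds at most $\sqrt{2\delta}$ to the left side. Hence $d_{\rm TV}(P_\sigma^\mu,P_\psi^\mu)\le\sqrt{2\delta}$. □

## E Earlier Guarantees and Sources of Ideas

**Complete recovery versus recovery by rank.** The closest learning results concern complete recovery. We know of no earlier guarantee of linear rank for every stabilizer target from polynomially many nonadaptive product-Pauli settings.

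| Work | Scope | Result |
|---|---|---|
| Anonymous (2027) | Bounded-weight generators, or a rare terminal coset | Upper and lower bounds, respectively, on Random's completion time |
| Leitch et al. (2026) | Low-weight stabilizer codes | Efficient recovery from random product settings |
| Ouyang & Tomamichel (2022); De Francesco (2026) | Sparse regular graph states | Copy bounds under a graph promise |
| Cho & Kim (2026) | Almost all large stabilizer groups | Recovery with logarithmic-size Clifford blocks; GHZ is an exception |
| Arunachalam et al. (2022) | All stabilizer states | $O(n^2)$ copies, with single-qubit measurements chosen using feedback |
| This paper | All stabilizer states and all ranks | Nonadaptive setting complexity up to an absolute constant |

**Algebraic and coding tools.** The site removal in Appendix A is the elementary minor operation of Bouchet (1987), applied to a pair of nested spaces. The erasure and distance estimates in Appendix C are classical. Lee & Yoshida (2024) compare the measurement and erasure thresholds of a given quantum code, asking when logical information survives. Theorem 1 instead compares the exposure of a prescribed set of logical relations with the best classical code.

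**Certification and uncertainty.** Comparing a superposition of random product states with their mixture is the construction of Gupta et al. (2025). Their pair has entropy rate at most $10^{-10}$ and fools every product basis simultaneously. Theorem 3(b) lets the pair depend on the design and reaches the optimal rate for that setting. The statistic $\xi$ is a random-basis form of the shadow overlap of Huang et al. (2024). The one-qubit entropy constants $2/3$ and $1/(2\ln2)$ are known (Sánchez, 1993; Jozsa et al., 1994). Theorem 3 shows that they determine how mixed a many-qubit state can be while looking pure.
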